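# Dimension-Free Second Order Inverse Function Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate from both sides the rate at which a $C^2$ map between finite dimensional normed spaces is open near a critical point, stably under perturbations. The norms are arbitrary, and the constants depend neither on them nor on the dimensions. Both bounds are given by the same minimax of the second derivative. In the lower bound a further fraction $\varepsilon$ of the directions is discarded and a factor $c\varepsilon^4$ appears; some loss of this kind is unavoidable. The estimate comes from a covering theorem, which finds exact solutions of a nonlinear system in any symmetric convex body of Gaussian measure $e^{-s}$, under a spectral condition that ignores $O(s)$ eigenvalues. We give applications to quadratic systems and to moment maps.

**Key words** Inverse function theorem, Hölder metric regularity, Gaussian measure, entropic barrier, quadratic map, moment map.

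## 1 Introduction

A quantitative inverse function theorem tells how far an approximate solution of $f(x)=y$ lies from an exact one. Near a regular point $\bar x$ the answer is known in every Banach space: the rate of openness equals $\inf_{\|\lambda\|=1}\|\lambda f'(\bar x)\|$ (see [10]). No geometric property of the norms enters this formula.

At a critical point much less is known, in particular when

i) the number of degenerate equations is large;

ii) the unknown is measured in a norm far from Euclidean, such as a supremum or an operator norm;

iii) the data are measured in a norm which is not smooth.

Our starting point is a theorem of Frankowska. We write $B$ for closed unit balls and $B_h(x)$ for the closed ball of center $x$ and radius $h$.

**Theorem 1.1** ([11, Theorem 4.1], special case). *Let $f$ be a continuous map from a complete metric space to a uniformly smooth Banach space. Suppose that, for some $M$, the sets*
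$$\overline{\rm co}\left(\frac{f(B_h(x))-f(x)}{h^2}\cap MB\right)$$
*contain a fixed ball about zero whenever $x$ is close to $\bar x$ and $h$ is small. Then there is $\rho>0$ such that, for $x$ close to $\bar x$ and $h$ small,*
$$f(x)+\rho h^2B\subset f(B_h(x)).\tag{1}$$

The convex hull makes this hypothesis practical, since it can be tested on one multiplier at a time. However it does not bound $\rho$ uniformly over all norms (Example 2 below), and passing to Euclidean norms costs a power of the dimension. The index conditions of Agrachev and Sarychev [2] and their developments [1], [5] give openness and square root estimates, with constants depending on the map. The criteria of [12], [9] hold in general spaces, but they do not compute $\rho$ from the second derivative.

We show that a test on one multiplier at a time controls $\rho$ in all finite dimensional norms, provided a fixed fraction of the directions can be spared.

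Let $U$, $X$ be finite dimensional normed spaces, $n=\dim U$, and let $f:U\to X$ be $C^2$ near $\bar x$. Call $\rho\ge0$ *admissible* if there is $\delta>0$ with the following property. For every ball $B_h(x)\subset B_\delta(\bar x)$, inclusion (1) holds for every $C^2$ map whose first two derivatives are within $\delta$ of those of $f$ on this ball. The *stable rate of openness* $\sigma$ is the supremum of the admissible numbers.

Assume that ${\rm Im}f'(\bar x)$ has codimension $d\ge1$. For real $k\ge0$ set
$$\beta(k)=\min_{\lambda}\ \min_N\ \max_{\xi\in N\cap B}\ \tfrac12\langle\lambda,f''(\bar x)\xi\xi\rangle .$$
Here $\lambda$ runs over the unit functionals vanishing on ${\rm Im}f'(\bar x)$, and $N$ over the subspaces of $\ker f'(\bar x)$ of codimension at most $d-1+k$ in this kernel.

**Theorem 1.2 (Rate of openness at a critical point).** *There is a universal constant $c>0$ such that, for all $U,X,f,\bar x$ as above and all $0<\varepsilon\le1$,*
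$$c\,\varepsilon^4\,\beta(\varepsilon n)\ \le\ \sigma\ \le\ \beta(0).\tag{2}$$
*If $U$ is Euclidean, then $\sigma=\beta(0)$. If $\beta(0)=0$, then there are arbitrarily small polynomial perturbations of $f$, of degree two, which are not open at $\bar x$.*

The inequality $\beta(0)>0$ is the index condition of [2]. What is new is the lower bound in (2), which is uniform over all dimensions and all norms. The factor $c\varepsilon^4$ cannot be replaced by a function decreasing more slowly than $\varepsilon$; we do not know the best power. The last assertion explains why we stop at order two: a finite dimensional map which stays open under all small smooth perturbations already satisfies (1).

The main idea can be described as follows. We let $x$ diffuse along $\ker f'(x)$. Then $f(x)$ moves only through the second derivative, and averaging produces the convex hull. The difficulty is to keep $x$ inside a convex body $K$ which may have many corners. We construct a barrier on $K$ whose Hessian is controlled outside $O(s)$ directions, where $e^{-s}$ is the Gaussian measure of $K$. This gives the covering theorem (Theorem 3.1). A theorem of Pisier then supplies, for any norm, a suitable Gaussian measure with $s$ of order $\varepsilon n$. The actual proof uses a penalized minimization and no stochastic process.

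Several ingredients have a history. Convex bodies of exponentially small measure were used for vector balancing by Gluskin [14], Giannopoulos [13] and Rothvoss [20]. Walks which freeze a few directions are due to Lovett and Meka [17], and second order potentials for them appear in [18]. Our barrier is a Gaussian, time dependent variant of the entropic barrier of Bubeck and Eldan [8]. Covariances of tilted measures were exploited by Klartag [15]. Truncated sums of eigenvalues, and diffusions along level sets, occur in the theory of mean curvature flow [3], [23].

Section 2 contains the definitions, two examples and the construction of the barrier. The covering theorem is proved in Section 3, and Theorem 1.2 in Section 4, together with a version for set-valued maps. Section 5 gives the applications.

## 2 Second order variations and Gaussian measures

All spaces are finite dimensional unless the contrary is stated. A map is $C^2$ on a compact set if it is $C^2$ on a neighborhood of it. A convex body is a compact convex set with nonempty interior. Euclidean norms are written $|\cdot|$, and $\gamma$ is the standard Gaussian measure.

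For a $C^2$ map $f:U\to X$ and $\lambda\in X^*$, consider the quadratic form
$$q_{x,\lambda}(\xi)=\tfrac12\langle\lambda,f''(x)\xi\xi\rangle,\qquad \xi\in\ker f'(x).$$
We measure its positive part in two ways.

**Definition 2.1** *Let $q$ be a quadratic form on a subspace $H\subset U$.*

*i) If $U$ is normed and $k\ge0$ is real, set*
$$G_k(q)=\min_{N\subset H,\ \dim H/N\le k}\ \max_{\xi\in N\cap B}q(\xi).$$

*ii) If $U$ is Euclidean, let $a_1(q)\ge a_2(q)\ge\dots$ be the positive eigenvalues of $q$, followed by zeros. For an integer $r\ge0$ set*
$$S_r(q)=\sum_{j>r}a_j(q).$$

**Example 1. Euclidean norms.** If $B$ is the Euclidean ball, the Courant–Fischer formula gives $G_j(q)=a_{j+1}(q)$. Two consequences will be used. Restricting $q$ to a subspace of codimension at most $m$ gives a form whose $S_r$ is at least $S_{r+m}(q)$. Also, for a linear contraction $T$ between Euclidean spaces,
$$q'\le q\circ T\quad\Longrightarrow\quad S_r(q')\le S_r(q).\tag{3}$$

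**Example 2. A loss in (2) is necessary.** Let $p>2m$, let $U$ be the $\ell_1$-sum of $m$ copies of the Euclidean space $\mathbb R^p\times\mathbb R^p$, and let $X=\ell_1^m$. Take $\bar x=0$ and
$$f(u,v)=\big(|u_i|^2-|v_i|^2\big)_{i\le m}.$$
Then $n=2mp$ and $d=m$. For $\varepsilon=1/(4m)$ we have $d-1+\varepsilon n<p$. A subspace of codimension less than $p$ meets each of the $2m$ factors $\mathbb R^p$ nontrivially, so $\beta(\varepsilon n)=\beta(0)=1$.

On the other hand, a solution of $f=\rho h^2(1/m,\dots,1/m)$ has norm at least $h\sqrt{\rho m}$. Hence $\sigma\le1/m=4\varepsilon$. Note that the convex hulls in Theorem 1.1, with $M=1$, contain the whole unit ball at every point.

We now construct the barrier.

**Proposition 2.2** *Let $K\subset\mathbb R^n$ be a symmetric convex body. There is a smooth function $\psi\ge0$ on ${\rm Int}\,K\times(0,\infty)$ such that*

*i) $\psi(0,1)=-\log\gamma(K)$;*

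*ii) $\psi(x,\tau)\to\infty$ as $x\to\partial K$, uniformly for $\tau$ in compact subsets of $(0,\infty)$;*

*iii) at each $(x,\tau)$ there are numbers $c_1,\dots,c_n\in(0,1]$ such that $\psi_{xx}$ has the eigenvalues $(1-c_i)/(\tau c_i)$ and*
$$\psi_\tau=\frac1{2\tau}\sum_i(1-c_i),\qquad \psi\ge\frac14\sum_i(1-c_i)^2.\tag{4}$$

**Proof** Set
$$\Lambda(p,\tau)=\log\int_K(2\pi\tau)^{-n/2}e^{\langle p,z\rangle-|z|^2/2\tau}dz,\qquad
\psi(x,\tau)=\sup_p\{\langle p,x\rangle-\Lambda(p,\tau)\}-\frac{|x|^2}{2\tau}.$$
Let $\nu$ be the probability measure on $K$ with density proportional to the integrand. Its barycenter is $\Lambda_p$, and its covariance $\Sigma=\Lambda_{pp}$ is positive definite.

For $x\in{\rm Int}\,K$ the function under the supremum is strictly concave and tends to $-\infty$ as $|p|\to\infty$. Its maximizer is determined by $\Lambda_p=x$ and depends smoothly on $(x,\tau)$. At $x=0$ the maximizer is $p=0$, by symmetry. This gives i).

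Let $x$ lie at distance $\delta$ from $\partial K$. There is a unit vector $v$ with $\langle v,z-x\rangle\le\delta$ on $K$. Taking $p=v/\delta$ we get
$$\Lambda(p,\tau)-\langle p,x\rangle\le\log\Big((2\pi\tau)^{-1/2}\int_{-\infty}^\delta e^{t/\delta}dt\Big)=\log\frac{e\delta}{\sqrt{2\pi\tau}},$$
which proves ii).

Now let $p$ be the maximizer and let $c_i$ be the eigenvalues of $\Sigma/\tau$. The measure $\nu$ is a Gaussian measure of covariance $\tau I$ conditioned on a convex set, so $c_i\le1$ by the Brascamp–Lieb inequality [7]. Differentiation gives
$$\psi_{xx}=\Sigma^{-1}-\frac I\tau,\qquad
\psi_\tau=-\Lambda_\tau+\frac{|x|^2}{2\tau^2}=\frac n{2\tau}-\frac{{\rm tr}\,\Sigma}{2\tau^2}.$$

Write $D$ for relative entropy and $\mathcal N(x,\Sigma)$ for a Gaussian law. Then $\langle p,x\rangle-\Lambda=D(\nu\,|\,\mathcal N(0,\tau I))$. Since $\nu$ has mean $x$ and covariance $\Sigma$,
$$\psi=D(\nu\,|\,\mathcal N(x,\tau I))=D(\nu\,|\,\mathcal N(x,\Sigma))+\frac12\sum_i(c_i-1-\log c_i).$$
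Relative entropy is nonnegative, and $t-1-\log t\ge(1-t)^2/2$ on $(0,1]$. This proves (4). $\square$

The next result connects the two parts of Definition 2.1.

**Proposition 2.3** *There is a universal constant $c'>0$ with the following property. Let $U$ be an $n$-dimensional normed space and $0<\varepsilon\le1$. Then there are a Euclidean structure on $U$ and $s\ge0$ such that $\gamma(B)\ge e^{-s}$ and*
$$S_{\lfloor16s\rfloor}(q)\ge c'\varepsilon^4\,G_{\varepsilon n}(q)$$
*for every quadratic form $q$ on a subspace $H\subset U$.*

**Proof** Set $k=\lfloor\varepsilon n/14\rfloor$, and assume first that $k\ge1$. Then $n/k\le28/\varepsilon$.

We use Pisier's theorem on regular $M$-ellipsoids [19, Theorem 7.13 and its corollaries], with exponent $3/4$. It provides a universal constant $C$ and a Euclidean norm $|\cdot|_0$ on $U$ such that, with $R=C(n/k)^{3/4}$:

- the unit ball of $|\cdot|_0$ is covered by $2^{k-1}$ translates of $RB$;
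- $|\xi|_0\le R\|\xi\|$ on some subspace $N_0$ of codimension less than $k$.

Take $|\cdot|=R\sqrt{2n}\,|\cdot|_0$. The ball $\{|\xi|\le\sqrt{2n}\}$ has Gaussian measure at least $1/2$ and is covered by $2^{k-1}$ translates of $B$. No translate of $B$ has larger measure than $B$ [4]. Hence $\gamma(B)\ge2^{-k}$. We take $s=k\log2$, so that $r=\lfloor16s\rfloor\le12k$.

Let $N$ consist of the vectors of $H\cap N_0$ orthogonal to the first $r+k$ eigenvectors of $q$ (to all of them if there are fewer). Its codimension in $H$ is at most $14k\le\varepsilon n$. For $\xi\in N\cap B$,
$$q(\xi)\le a_{r+k}(q)|\xi|^2\le\frac{S_r(q)}k\,2nR^4\le2C^4(28/\varepsilon)^4S_r(q).$$

If $k=0$, then $n<14/\varepsilon$. By John's theorem there is a Euclidean norm with $5\sqrt n\,\|\xi\|\le|\xi|\le5n\|\xi\|$. Then $\gamma(B)\ge24/25$, so we may take $s<1/16$. On $H\cap B$ we have $q\le25n^2S_0(q)\le4900\,\varepsilon^{-2}S_0(q)$. $\square$

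## 3 Covering by a convex body of small Gaussian measure

To include inequality constraints, we fix a closed convex cone $P\subset X$ and consider the set-valued map $f+P$. Let
$$P^-=\{\lambda\in X^*:\langle\lambda,p\rangle\le0\ \text{ for all }p\in P\}.$$
Equations correspond to $P=\{0\}$. No norm on $X$ appears in the next statement.

**Theorem 3.1 (Covering Theorem).** *Let $K\subset\mathbb R^n$ be a symmetric convex body with $\gamma(K)\ge e^{-s}$. Let $W\subset\mathbb R^n$ be a compact convex set containing zero, and let $f:K+W\to X$ be $C^2$. Fix $0<\theta<1$ and set $r=\lfloor4s/(1-\theta)^2\rfloor$. Assume that $y\in X$ satisfies*
$$\langle\lambda,y\rangle\le\max_{v\in W}\langle\lambda,f'(x)v\rangle+\theta\,S_r(q_{x,\lambda})\qquad\forall\,x\in K+W,\ \lambda\in P^-.\tag{5}$$
*Then $f(0)+y\in f(K+W)+P$.*

**Proof** Identify $X$ with $X^*$ by any scalar product. Choose $\delta>0$ so small that $\lfloor4(s+\delta)/(1-\theta)^2\rfloor=r$. Fix $0<T<1$ and $j>0$. With $\psi$ from Proposition 2.2, we minimize
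$$\Phi=\psi(\xi,1-t)-\delta t+\frac j2\,\big|f(0)+ty-f(\xi+w)-p\big|^2$$
over $\xi\in{\rm Int}\,K$, $t\in[0,T]$, $w\in tW$ and $p\in P$. Note that $tW\subset W$.

At $(0,0,0,0)$ we have $\Phi\le s$. The set $\{\Phi\le s\}$ is compact by Proposition 2.2 ii). So there is a minimizer $(\xi,t,w,p)$, and at this point $\psi\le s+\delta$.

Assume that $t<T$. Set $x=\xi+w$, $\tau=1-t$ and
$$\lambda=j\,\big(f(0)+ty-f(x)-p\big).$$
Adding to $p$ small elements of $P$ shows that $\lambda\in P^-$.

For $v\in W$ and small $\eta>0$ we may replace $(t,w)$ by $(t+\eta,w+\eta v)$, because $W$ is convex. The derivative of $\Phi$ in $\eta$ at zero is nonnegative. Therefore
$$\langle\lambda,y\rangle\ge\max_{v\in W}\langle\lambda,f'(x)v\rangle+\psi_\tau+\delta.\tag{6}$$

Next, the second derivative of $\Phi$ with respect to $\xi$ is nonnegative. In a direction $\zeta\in\ker f'(x)$ it equals $\psi_{xx}\zeta\zeta-\langle\lambda,f''(x)\zeta\zeta\rangle$. Thus $q_{x,\lambda}\le\frac12\psi_{xx}$ on $\ker f'(x)$.

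By (4) and the bound $\psi\le s+\delta$, at most $r$ of the numbers $c_i$ are smaller than $\theta$. They correspond to the largest eigenvalues of $\psi_{xx}$. Using (3) and (4) we obtain
$$\theta\,S_r(q_{x,\lambda})\le\frac\theta{2\tau}\sum_{c_i\ge\theta}\frac{1-c_i}{c_i}\le\psi_\tau.\tag{7}$$
Inequalities (6) and (7) contradict (5).

Hence $t=T$. Since $\psi\ge0$, the point $f(0)+Ty$ lies within $\sqrt{2(s+\delta)/j}$ of the closed set $f(K+W)+P$. Let $j\to\infty$ and then $T\to1$. $\square$

**Remark** For $f(x)=|x|^2$, $W=\{0\}$ and $r<n$, the theorem finds in $K$ a point with $|x|^2=\theta(n-1-r)$. The balls of radius $(n+10\sqrt n)^{1/2}$ show that the factor $\theta$ in (5) cannot be replaced by a number larger than $1$. The balls of radius $\sqrt n/10$, for which $s$ is of order $n$, show that for $\theta=1/2$ the number of discarded eigenvalues must in general be of order $s$.

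From now on we take $\theta=1/2$, so that $r=\lfloor16s\rfloor$.

## 4 Second order inverse in arbitrary norms

Let $U$ be an $n$-dimensional normed space, let $0<\varepsilon\le1$, and set $c_0=\min\{c'/8,1/2\}$.

**Theorem 4.1 (Open Mapping Principle).** *Let $f:B_h(x_0)\to X$ be $C^2$. Assume that $y\in X$ satisfies*
$$\langle\lambda,y\rangle\le\frac h2\|\lambda f'(x)\|+c_0\varepsilon^4h^2\,G_{\varepsilon n}(q_{x,\lambda})\qquad\forall\,x\in B_h(x_0),\ \lambda\in P^-.\tag{8}$$
*Then $f(x_0)+y\in f(B_h(x_0))+P$.*

**Proof** Give $U$ the Euclidean structure of Proposition 2.3. Apply Theorem 3.1 to $\xi\mapsto f(x_0+h\xi/2)$ with $K=W=B$. The right-hand side of (5) is then $\frac h2\|\lambda f'(x)\|+\frac{h^2}8S_r(q_{x,\lambda})$, which is at least the right-hand side of (8). $\square$

**Corollary 4.2 (Inverse Mapping Theorem).** *Let $X$ be normed, let $f:B_{2R}(\bar x)\to X$ be $C^2$, and let $F=f+P$. Assume that*
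$$R^{-1}\|\lambda f'(x)\|+G_{\varepsilon n}(q_{x,\lambda})\ge\rho>0$$
*for all $x\in B_{2R}(\bar x)$ and all unit $\lambda\in P^-$. Then for $x\in B_R(\bar x)$ and $z\in X$,*
$${\rm dist}\,(x,F^{-1}(z))\le\sqrt{\frac{{\rm dist}\,(z,F(x))}{c_0\varepsilon^4\rho}}$$
*whenever the right-hand side is at most $R$.*

**Proof** Let $h$ be the right-hand side; we may assume $h>0$. Write $z=f(x)+p+y$ with $p\in P$ and $\|y\|=c_0\varepsilon^4\rho h^2$. Since $h/2\ge c_0\varepsilon^4h^2/R$, condition (8) holds on $B_h(x)$. $\square$

**Proof (of Theorem 1.2)** Here $P=\{0\}$. The minima defining $\beta(k)$ are attained, by compactness of spheres and Grassmannians.

*Step 1. The upper bound.* Let $\lambda$ and $N$ realize $\beta(0)$, and let $y$ be a unit vector with $\langle\lambda,y\rangle=1$. Write $\ker f'(\bar x)=N\oplus N'$ and $U=\ker f'(\bar x)\oplus H$.

The space ${\rm Im}f'(\bar x)$ has a complement of dimension $d-1\ge\dim N'$ in $\ker\lambda$. Let the linear map $L$ vanish on $N\oplus H$ and inject $N'$ into this complement. For $\eta>0$ the map $g=f+\eta L$ satisfies
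$$\ker g'(\bar x)=N,\qquad \lambda g'(\bar x)=0.$$

If $\rho$ is admissible and $\eta$ is small, then for all small $h$ there is $\xi_h\in B$ with $g(\bar x+h\xi_h)=g(\bar x)+\rho h^2y$. Let $\xi$ be a cluster point of $\xi_h$ as $h\to0$. Dividing the equation by $h$ shows that $\xi\in N$. Applying $\lambda$ and dividing by $h^2$ gives $q_{\bar x,\lambda}(\xi)=\rho$. Hence $\sigma\le\beta(0)$.

*Step 2. The case $\beta(0)=0$.* Replace $g$ by $g-\eta|x-\bar x|^2y$, where $|\cdot|$ is any Euclidean norm. Now $\lambda g''(\bar x)$ is negative definite on $N$.

If $g$ were open at $\bar x$, we would have $g(\bar x+h_j\xi_j)=g(\bar x)+t_jy$ with $\|\xi_j\|=1$, $t_j>0$ and $h_j\to0$. Applying $\lambda$ gives $t_j=O(h_j^2)$. A cluster point $\xi$ of $\xi_j$ is therefore a unit vector of $N$ with $\langle\lambda,g''(\bar x)\xi\xi\rangle\ge0$, a contradiction.

*Step 3. Passing to the limit.* If a number $\kappa$ is not admissible, there are balls $B_{h_j}(x_j)$ shrinking to $\bar x$, maps $g_j$ and vectors $y_j$ such that
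$$\|y_j\|<\kappa h_j^2,\qquad g_j(x_j)+y_j\notin g_j(B_{h_j}(x_j)).\tag{9}$$
The inequality may be taken strict because the image is compact. Moreover $g_j'(u_j)\to f'(\bar x)$ and $g_j''(u_j)\to f''(\bar x)$ for any $u_j\in B_{h_j}(x_j)$.

Suppose that for some $k,\rho\ge0$ we find such points $u_j$, unit functionals $\lambda_j$ and subspaces $N_j$ with
$$\begin{cases}\lambda_jg_j'(u_j)\to0,\qquad \|g_j'(u_j)|_{N_j}\|\to0,\qquad\dim N_j\ge n-\dim X+1-k,\\[1mm] \frac12\langle\lambda_j,g_j''(u_j)\xi\xi\rangle\le\rho\|\xi\|^2\quad\text{for }\xi\in N_j.\end{cases}\tag{10}$$
Along a subsequence, $\lambda_j\to\lambda$ with $\lambda f'(\bar x)=0$, and $N_j\to N\subset\ker f'(\bar x)$. This kernel has dimension $n-\dim X+d$, so $N$ has codimension at most $d-1+k$ in it. Thus (10) implies $\beta(k)\le\rho$.

*Step 4. Euclidean $U$.* A change of the norm of $X$ by a factor close to $1$ changes $\sigma$ and $\beta(0)$ by factors close to $1$. So we may assume that this norm is $C^2$ away from zero.

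Let $\rho$ be not admissible, and take (9) with $\kappa=\rho$. Set $z_j=g_j(x_j)+y_j$. The function
$$u\mapsto\|z_j-g_j(u)\|+\rho|u-x_j|^2$$
attains its minimum over $B_{h_j}(x_j)$ at an interior point $u_j$. Let $e_j$ be the unit vector in the direction of $z_j-g_j(u_j)\neq0$, and let $\lambda_j$ be the derivative of the norm at $e_j$. The first order condition gives $|\lambda_jg_j'(u_j)|\le2\rho h_j$.

Set $N_j=\{\xi:g_j'(u_j)\xi\in\mathbb Re_j\}$. On $N_j$ we have $g_j'(u_j)\xi=\langle\lambda_j,g_j'(u_j)\xi\rangle e_j$. The second derivative of the norm vanishes in the radial direction, so the second order condition gives the last line of (10). Hence (10) holds with $k=0$, and $\beta(0)\le\rho$. This proves $\sigma=\beta(0)$.

*Step 5. The lower bound.* By John's theorem and Step 4, $\sigma\ge\beta(0)/n$ for every norm on $U$. If $\varepsilon n<2$, this is at least $\varepsilon\beta(\varepsilon n)/2$.

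Let $\varepsilon n\ge2$, and suppose that $\kappa=c_0(\varepsilon/2)^4\rho$ is not admissible. By (9), the conclusion of Theorem 4.1 fails for $g_j$ and $y_j$. So (8), with $\varepsilon/2$ in place of $\varepsilon$, fails at some point $u_j$ for some unit $\lambda_j$. Since both terms on its right are nonnegative,
$$\|\lambda_jg_j'(u_j)\|<2\kappa h_j,\qquad G_{\varepsilon n/2}(q_{u_j,\lambda_j})<\rho,$$
where the forms are those of $g_j$. A subspace $N_j\subset\ker g_j'(u_j)$ realizing the last quantity has dimension at least
$$n-\dim X-\varepsilon n/2\ \ge\ n-\dim X+1-\varepsilon n.$$
Thus (10) holds with $k=\varepsilon n$, and $\beta(\varepsilon n)\le\rho$. This proves (2) with $c=c_0/16$. $\square$

**Remark** Let $U$ be any Banach space, for instance a space of controls with the $L^\infty$ norm, and keep $X$ finite dimensional. Choose a finite dimensional subspace $U_0$ with $f'(\bar x)U_0={\rm Im}f'(\bar x)$. For $x$ near $\bar x$, the restrictions of $f(x+\cdot)$ to $U_0$ are small $C^2$ perturbations of one another. Hence (1) holds near $\bar x$ for every $\rho$ below the lower bound (2) computed in $U_0$.

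## 5 Applications

### 5.1 Quadratic images of convex bodies

Let $Q:U\to\mathbb R^m$ be a homogeneous quadratic map on an $n$-dimensional normed space. The set $Q(B)$ may be far from convex (Example 2). Consider the part of its convex hull which survives $k$ linear constraints:
$$Z_k=\bigcap_{{\rm codim}\,N\le k}{\rm co}\,Q(B\cap N).$$

**Theorem 5.1** *For every $0<\varepsilon\le1$,*
$$c_0\varepsilon^4Z_{m+\varepsilon n}\ \subset\ \bigcap_L\,(Q+L)(B)\ \subset\ Z_{m-1},$$
*where $L$ runs over all linear maps from $U$ to $\mathbb R^m$.*

**Proof** Let $f=Q+L$. Each $\ker f'(x)$ has codimension at most $m$. So $y\in Z_{m+\varepsilon n}$ implies $\langle\lambda,y\rangle\le G_{\varepsilon n}(q_{x,\lambda})$ for all $x$ and $\lambda$. Theorem 4.1 with $h=1$ gives the first inclusion.

Let $y$ belong to the middle set, let $\lambda\neq0$, and let ${\rm codim}\,N\le m-1$. Choose $L$ with kernel $N$ and image in $\ker\lambda$. For each $j$ write $y=Q(\xi_j)+jL\xi_j$ with $\xi_j\in B$. A cluster point $\xi$ lies in $B\cap N$ and satisfies $\langle\lambda,y\rangle=\langle\lambda,Q(\xi)\rangle$. By the separation theorem, $y\in{\rm co}\,Q(B\cap N)$. $\square$

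### 5.2 Exact solutions of quadratic systems

Suppose that the semidefinite relaxation of a system of homogeneous quadratic equations has a positive definite solution. After a change of variables the system reads $\langle A_ix,x\rangle={\rm tr}A_i$, and a Gaussian vector solves it on average. We look for an exact solution with the size of a Gaussian vector. Below, $\|A\|$ is the operator norm, $\|A\|_1$ the trace norm and $A_+$ the positive part.

**Theorem 5.2** *Let $s\ge0$. Let $A_1,\dots,A_m$ be real symmetric $n\times n$ matrices such that*
$$\|A\|_1\ge2\big(m+\lfloor16s\rfloor\big)\|A\|$$
*for every $A$ in their span. Then for all $l_1,\dots,l_m\in\mathbb R^n$ and every symmetric convex body $K$ with $\gamma(K)\ge e^{-s}$, the system*
$$\langle A_ix,x\rangle+\langle l_i,x\rangle={\rm tr}A_i,\qquad i=1,\dots,m,$$
*has a solution in $2K$.*

**Proof** Apply Theorem 3.1 with $W=\{0\}$ to $f_i(x)=4\langle A_ix,x\rangle+2\langle l_i,x\rangle$ and $y_i={\rm tr}A_i$. For $A=\sum\lambda_iA_i$, Example 1 gives
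$$\tfrac12S_r(q_{x,\lambda})\ge2S_{r+m}(A)\ge2\,{\rm tr}A_+-2(r+m)\|A\|\ge2\,{\rm tr}A_+-\|A\|_1={\rm tr}A.\quad\square$$

Barvinok and Rudelson [6] proved solvability, for $l_i=0$ and without locating the solution, under the condition $\|\sum A_i^2\|\le\eta/m$. There the $A_i$ are orthonormal for the trace product and $\eta$ is a small absolute constant. This condition implies $\|A\|_1\ge(m/\eta)\|A\|$ on the span. Taking a large ball for $K$, we recover their result with $\eta=1/2$.

For independent Gaussian matrices their condition requires $m=O(\sqrt n)$. Ours holds with high probability as long as $m+s$ is below a small multiple of $n$. Indeed, a standard net argument then shows that the operator and Hilbert–Schmidt norms of $\sum\lambda_iA_i$ are of order $\sqrt n|\lambda|$ and $n|\lambda|$, simultaneously for all $\lambda$.

**Corollary 5.3** *Assume that $\|A\|_1\ge34m\|A\|$ on the span of the $A_i$. Let $v_1,\dots,v_p$, with $p\ge m$, be unit vectors spanning $\mathbb R^n$. Then the system of Theorem 5.2 has a solution with*
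$$\max_j|\langle v_j,x\rangle|\le\sqrt{8\log(2p/m)}.$$

**Proof** Let $K=\{x:\max_j|\langle v_j,x\rangle|\le\sqrt{2\log(2p/m)}\}$. Šidák's inequality [21] bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. So $\gamma(K)\ge(1-\frac m{2p})^p\ge e^{-m}$. Take $s=m$. $\square$

In particular, when $m$ is proportional to $n$, the system has an exact solution whose coordinates are bounded independently of $n$.

### 5.3 Moment maps

In matrix equations some multipliers have small rank, and one cannot afford to discard $m$ eigenvalues. Theorem 3.1 still applies if the residual is treated as an additional unknown.

Let $\mathfrak a$ be a real space of Hermitian matrices which is closed under $i[\cdot,\cdot]$. Its complexification $\mathfrak a_{\mathbb C}$ carries the Hilbert–Schmidt product. Let $\pi$ be a representation of the Lie algebra $\mathfrak a_{\mathbb C}$ on a finite dimensional complex Hilbert space $V$, sending $\mathfrak a$ to Hermitian operators. The moment map $\mu:V\to\mathfrak a$ is defined by
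$${\rm tr}(\lambda\,\mu(x))=\langle\pi(\lambda)x,x\rangle,\qquad\lambda\in\mathfrak a.$$
For the qualitative theory of such maps see [22]. Square root error bounds in Euclidean norms have been studied for particular representations, notably in the Paulsen problem [16], [24].

For $\lambda\in\mathfrak a$ set
$$\Delta(\lambda)={\rm tr}\,\pi(\lambda)_+-{\rm tr}\,({\rm ad}\,\lambda)_+.$$
This function is read off from the weights and the roots. For $v\in V$ define $T_v:\mathfrak a_{\mathbb C}\to V$ by $T_v\nu=\pi(\nu)v$.

Fix arbitrary norms on the real spaces $V$ and $\mathfrak a$, and denote the dual norms by $\|\cdot\|_*$. Let $w_V$ and $w_{\mathfrak a}$ be the expected norms of standard Gaussian vectors in these spaces.

**Theorem 5.4** *Assume that, for some $\rho,M>0$, we have $\Delta(\lambda)\ge\rho\|\lambda\|_*$ on $\mathfrak a$ and $\|T_v\|_1\le M\|v\|_*$ on $V$. Then for all $x\in V$ and $z\in\mathfrak a$,*
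$${\rm dist}\,(x,\mu^{-1}(z))\le600\Big(w_V+\frac{Mw_{\mathfrak a}}\rho\Big)\sqrt{\frac{\|z-\mu(x)\|}\rho}.$$

**Lemma 5.5** *Let $A$, $A'$ be Hermitian operators on finite dimensional Hilbert spaces $V$, $V'$. Let $T:V'\to V$ be linear and $J=(I+TT^*)^{-1/2}$. Then*
$${\rm tr}\,(JAJ)_+\ge{\rm tr}A_+-{\rm tr}A'_+-2\|AT-TA'\|_1.$$

**Proof** On $V\oplus V'$ set $Z=A\oplus A'$ and $Y=\begin{pmatrix}0&T\\T^*&0\end{pmatrix}$. Consider the unitary operator
$$E=e^{i\arctan Y}=(I+iY)(I+Y^2)^{-1/2}.$$
For Hermitian $H$ we have $\|[e^{iH},Z]\|_1\le\|[H,Z]\|_1$. Also $\arctan Y=\int_0^\infty e^{-t}t^{-1}\sin(tY)\,dt$. These two facts give
$$\|E^*ZE-Z\|_1\le\|[Y,Z]\|_1=2\|AT-TA'\|_1.$$
Since $E(v,0)=(Jv,iT^*Jv)$, compression to $V$ yields
$$\|JAJ+JTA'T^*J-A\|_1\le2\|AT-TA'\|_1.$$
The trace of the positive part is subadditive, and $T^*J$ is a contraction. The result follows. $\square$

**Proof (of Theorem 5.4)** Let $y=z-\mu(x)\ne0$ and set
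$$a=\sqrt{\|y\|/\rho},\qquad b=\frac{\|y\|}{80w_{\mathfrak a}},\qquad\omega=\frac{2a^2M}b=\frac{160Mw_{\mathfrak a}}\rho.$$
On $V\times\mathfrak a$ consider the map $f(\xi,\zeta)=\mu(x+a\xi)+b\zeta$ and the sets
$$K=\{\|\xi\|\le40w_V,\ \|\zeta\|\le40w_{\mathfrak a}\},\qquad W=\{(\xi,0):\|\xi\|\le\omega\}.$$
By Markov's inequality $\gamma(K)\ge(39/40)^2>e^{-1/16}$, so we may take $r=0$.

We verify (5) at a point $(\xi,\zeta)$ for $\lambda\in\mathfrak a$. Put $u=x+a\xi$, $A=\pi(\lambda)$, $T=(2a/b)T_u$ and $J=(I+TT^*)^{-1/2}$. The first order term in (5) equals $2a\omega\|Au\|_*$.

For $v\in V$ we have $|\mu'(u)v|\le2|T_u^*v|$ and $|Jv|^2+|T^*Jv|^2=|v|^2$. So
$$v\mapsto\big(Jv,\ -(a/b)\mu'(u)Jv\big)$$
is a contraction of $V$ into $\ker f'(\xi,\zeta)$. It pulls $q=q_{(\xi,\zeta),\lambda}$ back to $a^2\langle JAJv,v\rangle$. Each eigenvalue counts twice over the reals, so (3) gives $\frac12S_0(q)\ge a^2\,{\rm tr}(JAJ)_+$.

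Since $\pi$ is a representation, $AT_u-T_u\,{\rm ad}\,\lambda=T_{Au}$. Lemma 5.5 therefore gives
$$\tfrac12S_0(q)\ge a^2\Delta(\lambda)-\frac{4a^3M}b\|Au\|_*\ge\|y\|\,\|\lambda\|_*-2a\omega\|Au\|_*.$$
Thus (5) holds. Theorem 3.1 provides $x_1\in V$ with
$$\|x_1-x\|\le a(40w_V+\omega),\qquad\|z-\mu(x_1)\|\le40bw_{\mathfrak a}=\|y\|/2.$$
We repeat this step, as in Ljusternik's scheme. The iterates converge to a point of $\mu^{-1}(z)$, and the estimate follows from $160/(1-2^{-1/2})<600$. $\square$

As an example, take a finite directed graph in which loops and multiple arrows are allowed. Attach a dimension $d_i$ to each vertex $i$. To each arrow $\alpha$, going from $t(\alpha)$ to $h(\alpha)$, attach a complex $d_{h(\alpha)}\times d_{t(\alpha)}$ matrix $x_\alpha$. Set $D=\sum d_i$ and
$$\mu(x)_i=\sum_{h(\alpha)=i}x_\alpha x_\alpha^*-\sum_{t(\alpha)=i}x_\alpha^*x_\alpha.$$
The norm of a family of matrices is the largest of their operator norms.

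**Corollary 5.6** *Let $0<\kappa\le1$. Assume that for all integers $0\le e_i\le d_i$, with $|e|=\sum e_i$,*
$$\sum_\alpha e_{h(\alpha)}\big(d_{t(\alpha)}-e_{t(\alpha)}\big)-\sum_ie_i(d_i-e_i)\ge\kappa D\min\{|e|,D-|e|\}.\tag{11}$$
*Then for every $x$ and every Hermitian family $z$ with $\sum{\rm tr}\,z_i=0$,*
$${\rm dist}\,(x,\mu^{-1}(z))\le C\kappa^{-3/2}\|z-\mu(x)\|^{1/2},$$
*where $C$ depends on the graph and not on the dimensions $d_i$.*

**Proof** Let $\mathfrak a$ consist of the block diagonal Hermitian matrices $(\lambda_i)$ of trace zero, acting by $x_\alpha\mapsto\lambda_{h(\alpha)}x_\alpha-x_\alpha\lambda_{t(\alpha)}$. The usual bound for the norm of a Gaussian matrix gives $w_V,w_{\mathfrak a}\le C\sqrt D$. Moreover
$$\|T_v\|_1\le\sum_\alpha\big(d_{h(\alpha)}+d_{t(\alpha)}\big)\|v_\alpha\|_1\le2D\|v\|_*.$$

Let $e_i(\tau)$ be the number of eigenvalues of $\lambda_i$ exceeding $\tau$. The eigenvalues of $\pi(\lambda)$ and of ${\rm ad}\,\lambda$ are differences of eigenvalues of the $\lambda_i$. It follows that $\Delta(\lambda)$ is the integral over $\tau\in\mathbb R$ of the left-hand side of (11) at $e=e(\tau)$.

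If $\tau_0$ is a median eigenvalue of $\lambda$, the integral of $\min\{|e(\tau)|,D-|e(\tau)|\}$ equals $\|\lambda-\tau_0I\|_1$, which is at least $\|\lambda\|_*$. So Theorem 5.4 applies with $\rho=\kappa D$ and $M=2D$. $\square$

For one vertex with two loops, (11) holds with $\kappa=1/2$. Hence $(x_1,x_2)\mapsto[x_1,x_1^*]+[x_2,x_2^*]$ satisfies (1) in the operator norm, as a map onto the Hermitian matrices of trace zero. This holds at every point and at every radius, with a single constant for all matrix sizes.
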